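\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\lu}{\underline{u}}
\newcommand{\hu}{\overline{u}}
\newcommand{\lr}{\underline{r}}
\newcommand{\hr}{\overline{r}}
\newcommand{\eps}{\varepsilon}

\title{Minimum cost network flow with interval capacities:\\
The approximability of the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the capacities of a minimum cost flow problem range over intervals, the largest optimal cost $c_w$ of a feasible scenario is known to be strongly NP-hard to compute, and NP-hard on series-parallel networks. We determine the treewidth at which approximation becomes impossible, and the minor-closed classes on which pseudopolynomial algorithms exist. First, distinguishing $c_w=0$ from $c_w=1$ is strongly NP-hard on planar acyclic networks of maximum degree three with a single arc of nonzero cost. The same question is NP-hard on networks that become series-parallel after one node is deleted. In neither class can any approximation ratio be guaranteed unless $\mathrm{P}=\mathrm{NP}$. In contrast, we give a fully polynomial-time approximation scheme for series-parallel networks. For every fixed treewidth, we give an exact pseudopolynomial algorithm, whose exponent is optimal up to a constant factor under the Exponential Time Hypothesis. Consequently, unless $\mathrm{P}=\mathrm{NP}$, a minor-closed class admits a pseudopolynomial algorithm exactly when its treewidth is bounded.
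\end{abstract}

\section{Introduction}

\paragraph{The worst case over feasible scenarios}
An operator has to ship $f$ units of flow through a network as cheaply as possible, and each arc capacity is only known to lie in an interval. The worst optimal value $c_w$ is the most that the operator may have to pay when the shipment remains possible. \citet{Rada} proved that computing $c_w$ is strongly NP-hard. For series-parallel networks with $m$ arcs, they proved NP-hardness and gave an $O(mf^2)$ algorithm.

\paragraph{Motivation}
An estimate of $c_w$ would be enough for many purposes, and transportation networks are often planar, acyclic or tree-like. The known strong hardness proof starts from the longest path problem, so it relies on directed cycles. \citet{Rada} therefore proposed to investigate acyclic graphs, sparse graphs and approximation methods. This paper addresses all three.

\paragraph{Outcomes of the paper}
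By the \emph{width} of a network we mean its treewidth after an edge is added between the source and the sink. Networks of width at most two are, in essence, the series-parallel ones. Let $C$ bound the arc costs. Assuming $\mathrm P\ne\mathrm{NP}$ for the negative statements, we prove the following.
\begin{enumerate}
\item On planar acyclic networks of maximum degree three, $c_w$ cannot be approximated within any ratio, even in pseudopolynomial time (Theorem~\ref{thm:planar}).
\item At width two there is a fully polynomial-time approximation scheme, or FPTAS (Theorem~\ref{thm:fptas}). At width three, no ratio is achievable in polynomial time (Theorem~\ref{thm:three}).
\item At width $k$, the value $c_w$ can be computed in $(mfC)^{O(k)}$ operations and approximated with relative error $\eps$ in $(mf/\eps)^{O(k)}$ operations (Theorem~\ref{thm:tw}). Under the Exponential Time Hypothesis (ETH), both exponents must grow linearly with $k$ (Theorem~\ref{thm:eth}).
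\end{enumerate}
Table~\ref{tab} shows the resulting classification, and Theorem~\ref{thm:dichotomy} gives a dichotomy for all minor-closed classes.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
Polynomially bounded & Width $\le2$ & Width $\le k$, fixed $k\ge3$ & Planar acyclic\\
\hline
$f$ and $C$ & polynomial$^*$ & polynomial & inapproximable\\
$f$ only & polynomial$^*$ & NP-hard, FPTAS & inapproximable\\
$C$ only & NP-hard, FPTAS & inapproximable & inapproximable\\
neither & NP-hard$^*$, FPTAS & inapproximable & inapproximable\\
\hline
\end{tabular}
\caption{The complexity of $c_w$. ``Inapproximable'' means that deciding $c_w>0$ is NP-complete. Starred results are due to \citet{Rada}.}\label{tab}
\end{table}

\subsection{Related results}

\citet{Rada} is the closest work. We use its integrality theorem, its recurrence for series-parallel networks, and its description of optimal flows by complementary slackness. Together with \citet{BHK}, its longest path reduction excludes the ratio $n^{1-\eps}$ on general networks with $n$ nodes. The reduction also gives exact hardness on planar networks. Both consequences need directed cycles.

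\citet{HB} considered interval supplies and demands with fixed capacities. He proved that maximizing the optimal cost is NP-hard, and APX-hard when a connectivity assumption is dropped.

\citet{CZ02} proved that it is strongly NP-complete to decide whether an activity of a project with interval durations is critical in some scenario. Analogous questions for shortest paths and minimum cuts are treated by \citet{Z04} and \citet{Kasperski}. Our inapproximability proofs are of this kind, since they ask whether one arc can be placed in a minimum cut. In view of that connection, inapproximability on unrestricted networks is to be expected. The planar reductions known to us \citep{CZ03,Z04} give weak NP-hardness only. What we add is strong hardness in the plane, the exact threshold for the width, and matching algorithms.

\citet{IK} introduced the rounding of profits that underlies our FPTAS, and \citet{Halman} developed the use of monotone step functions in approximate dynamic programming. Approximation schemes for other leader--follower problems on series-parallel graphs were given by \citet{BLS} and \citet{SRKF}. Our ETH bound packs many constraints into a few large numbers, a device used for integer programs by \citet{FPRS}, among others.

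\subsection{Structure of the paper}
Section~\ref{sec:form} fixes the notation, and Section~\ref{sec:basic} collects structural lemmas. Section~\ref{sec:hard} contains the hardness results. Section~\ref{sec:alg} presents the algorithms and the dichotomy. Section~\ref{sec:concl} lists remaining questions.

\section{Problem formulation}\label{sec:form}

\paragraph{Networks and scenarios}
Let $\N=\{0,1,2,\dots\}$. A network is a directed graph $G=(V,E)$ with $n$ nodes, $m$ arcs, a source $s$ and a sink $t$. Parallel arcs are allowed, while loops and isolated nodes are not. Each arc $e$ has a cost $c_e\in\N$ and a capacity interval $[\lu_e,\hu_e]$ with endpoints in $\N$. The capacity is \emph{fixed} if $\lu_e=\hu_e$. We put $C=\max\{2,\max_e c_e\}$.

The requested amount of flow is an integer $f\ge1$. A \emph{scenario} is a real vector $u$ with $\lu\le u\le\hu$. It is \emph{feasible} if some $s$--$t$ flow $x$ of value $f$ satisfies $0\le x\le u$, and then $c(u)$ is the least cost $c^Tx$ of such a flow. We write $\U$ for the set of feasible scenarios and assume $\hu\in\U$.

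\paragraph{The worst optimal value and its approximation}
We are interested in
\[
c_w=\max\{c(u)\mid u\in\U\}.
\]
A maximizer is a \emph{worst scenario}. An algorithm has \emph{ratio} $\rho$ if it returns $u\in\U$ with $c_w\le\rho\,c(u)$. An algorithm with any finite ratio, even one that depends on the instance, decides whether $c_w>0$. An FPTAS takes a rational $\eps\in(0,1/2]$ and returns $u\in\U$ with $c(u)\ge(1-\eps)c_w$, in time polynomial in the input length and $1/\eps$. In running times we count arithmetic operations, comparisons and roundings, always on numbers of polynomial length.

\paragraph{Classes of networks}
Let $G^+$ be the simple undirected graph underlying $G$, with the edge $st$ added if it is missing. The \emph{width} of the network is the treewidth of $G^+$. The network is \emph{$s$--$t$ planar} if $G^+$ is planar. It is \emph{series-parallel} if it is built from single arcs by serial compositions (identifying the sink of one part with the source of the other) and parallel compositions (identifying the two sources and the two sinks).

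\section{Basic properties of the model}\label{sec:basic}

\subsection{Worst scenarios and optimal flows}

We use three facts throughout.
\begin{itemize}
\item[(F1)] If $u,u'\in\U$ and $u'\le u$, then $c(u')\ge c(u)$.
\item[(F2)] Every $u\in\U$ has an optimal flow whose support has no directed cycle. Such a flow decomposes into simple $s$--$t$ paths, so its entries are at most $f$. It can be chosen integral when $u$ is integral \citep[Theorem~9.10]{AMO}.
\item[(F3)] Some worst scenario is integral \citep[Theorem~9]{Rada}.
\end{itemize}
By (F3), deciding whether $c_w>0$ belongs to NP. The next lemma eliminates the scenario from the definition of $c_w$. Maxima of vectors are taken entrywise.

\begin{lemma}\label{lem:pot}
The value $c_w$ is the maximum of $c^Tx$ over all integral flows $x$ of value $f$ with $0\le x_e\le\min\{\hu_e,f\}$ for which some $\pi\colon V\to\{0,\dots,(n-1)C\}$ satisfies, on every arc $e=(i,j)$,
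\begin{equation}\label{eq:pot}
x_e>0\ \Rightarrow\ \pi_j-\pi_i\ge c_e,
\qquad
x_e<\lu_e\ \Rightarrow\ \pi_j-\pi_i\le c_e .
\end{equation}
If $x$ is a maximizer, then $\max\{\lu,x\}$ is a worst scenario.
\end{lemma}

\begin{proof}
Given such $x$ and $\pi$, let $u=\max\{\lu,x\}\in\U$. Then $x_e<u_e$ holds exactly when $x_e<\lu_e$. So \eqref{eq:pot} is the complementary slackness condition for $u$, and $c^Tx=c(u)\le c_w$.

Conversely, take an integral worst scenario $u$ and an integral optimal flow $x$ as in (F2). Its residual network has no negative cycle \citep[Theorem~9.1]{AMO}. Let $\pi_v$ be $(n-1)C$ plus the least cost of a residual path ending at $v$, where the empty path is allowed. Then $\pi$ has the required range. The triangle inequalities on the residual arcs give \eqref{eq:pot}, because $x_e<\lu_e$ implies $x_e<u_e$.
\end{proof}

\subsection{Valve networks}

Our inapproximability proofs share one type of network. A \emph{valve network} has three parts.
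\begin{itemize}
\item The \emph{spine} is a directed $s$--$t$ path. It contains an arc $e^*$ of fixed capacity $1$. Every other spine arc $e$ has a \emph{budget} $\beta_e\in\N$ and fixed capacity $\beta_e+1$. The spine nodes up to the tail of $e^*$ are \emph{upstream}, and the others are \emph{downstream}.
\item The \emph{valves} are the nodes outside the spine. The arcs entering a valve (its \emph{inlets}) start upstream, and the arcs leaving it (its \emph{outlets}) end downstream.
\item The \emph{slack arc} $(s,t)$ has capacity $[0,f]$.
\end{itemize}
The arc $e^*$ costs $1$ and all other arcs cost $0$. A valve network is acyclic, and the slack arc ensures $\hu\in\U$.

A \emph{routing} assigns an integer $y_e\in[0,\hu_e]$ to each inlet and outlet so that inflow equals outflow at each valve. This common amount is the \emph{throughput} of the valve. For a spine arc $e\ne e^*$, deleting $e$ and $e^*$ cuts the spine into three paths. The \emph{load} of $e$ is the sum of $y$ over the inlets and outlets attached to the middle path.

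A valve is \emph{in-tight} if $y_e\ge\lu_e$ on all its inlets, and \emph{out-tight} if $y_e\ge\lu_e$ on all its outlets. A routing is \emph{blocking} if
\begin{itemize}
\item[(B1)] the load of every spine arc $e\neq e^*$ is at most $\beta_e$,
\item[(B2)] the total throughput of the valves is at most $f-1$, and
\item[(B3)] every valve is in-tight or out-tight.
\end{itemize}

\begin{lemma}\label{lem:valve}
A valve network has $c_w=1$ if it admits a blocking routing, and $c_w=0$ otherwise.
\end{lemma}

\begin{proof}
By (F2) and (F3), $c_w\in\{0,1\}$. Suppose that a vector $x$ agrees on the inlets and outlets with a routing of total throughput $Y$. Then $x$ satisfies the conservation constraints of a flow of value $f$ exactly when
\begin{equation}\label{eq:cons}
x_e=x_{e^*}+\operatorname{load}(e)\quad\text{on spine arcs }e\ne e^*,
\qquad x_{\mathrm{slack}}=f-x_{e^*}-Y .
\end{equation}

Given a blocking routing, extend it by \eqref{eq:cons} with $x_{e^*}=1$. By (B1) and (B2), $0\le x\le\hu$, so $u=\max\{\lu,x\}$ is feasible. Let $S$ consist of the upstream nodes and the out-tight valves. No arc enters $S$. The arcs leaving $S$ are $e^*$, the slack arc, the outlets of the out-tight valves, and the inlets of the other valves, which are in-tight by (B3). Each of these arcs has $u_e=x_e$, so the cut has capacity $f$. Every feasible flow therefore saturates $e^*$, and $c(u)=1$.

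Conversely, let $u$ be an integral scenario with $c(u)=1$, and let $x$ be an integral optimal flow. Then $x_{e^*}=1$. By \eqref{eq:cons}, the restriction of $x$ is a routing with (B1) and (B2), and every spine arc carries at least one unit. Suppose that a valve $w$ violates (B3). Then it has an inlet $(a,w)$ and an outlet $(w,b)$ with $x_e<\lu_e\le u_e$. Moving one unit from the spine segment between $a$ and $b$ to these two arcs gives a feasible flow of cost $0$, a contradiction.
\end{proof}

\section{Computational complexity}\label{sec:hard}

\subsection{Planar acyclic networks}

Each valve represents a bit, namely the side on which it is tight. The difficulty in the plane is to copy bits without crossings. We nest one family of valves above the spine and another below it, and shift the outlets of the lower family. This copies a whole row of bits at a time. The copies are only related by inequalities, but for a covering problem that is sufficient.

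\begin{theorem}\label{thm:planar}
Deciding whether $c_w>0$ is strongly NP-complete on acyclic $s$--$t$ planar networks in which one arc has cost $1$ and fixed capacity $1$, and all other arcs have cost $0$. This remains true under either of the following restrictions:
\begin{itemize}
\item[(a)] every node is incident with at most three arcs;
\item[(b)] every capacity interval is $[0,1]$ or $[1,1]$.
\end{itemize}
\end{theorem}

\begin{proof}
We reduce from the vertex cover problem \citep{Karp}. Let $\Gamma$ be a graph with vertices $1,\dots,\nu$ and edges $h_1,\dots,h_\mu$, and let $K\le\nu$ be the permitted size of a cover. Put
\[
N=(\mu+1)\nu,\qquad M=4N,\qquad f=2N(M+1)+1.
\]
Write each index $i\in\{1,\dots,N\}$ as $i=(j-1)\nu+v$ with $1\le j\le\mu+1$ and $1\le v\le\nu$. We say that $i$ lies in \emph{row} $j$ and \emph{represents} $v$. Its weight is
\[
\omega_i=\begin{cases}
1&\text{if $j\le\mu$ and $v\in h_j$,}\\
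0&\text{if $j\le\mu$ and $v\notin h_j$,}\\
-1&\text{if $j=\mu+1$.}
\end{cases}
\]

\emph{The network.} We build a valve network with the spine
\[
s,\ a'_N,a_N,\ \dots,\ a'_1,a_1,\ b_1,b'_1,\ \dots,\ b_N,b'_N,\ t
\]
and $e^*=(a_1,b_1)$. The valves are $P_1,\dots,P_N$ and $Q_1,\dots,Q_{N-\nu}$. Each has four arcs, whose spine ends and capacities are as follows (see Figure~\ref{fig}). The near arcs have fixed capacities.
\[
\begin{array}{c|llll}
 &\text{far inlet}&\text{near inlet}&\text{near outlet}&\text{far outlet}\\ \hline
P_i& a'_i:\ [0,M+1]& a_i:\ M-\omega_i& b_i:\ M& b'_i:\ [0,M+1]\\
Q_i& a'_i:\ [0,M+1]& a_i:\ M& b_{i+\nu}:\ M+\omega_i& b'_{i+\nu}:\ [0,M+1]
\end{array}
\]
Thus a valve is in-tight exactly when its near inlet is saturated, and out-tight exactly when its near outlet is saturated.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,x=1.4cm,y=1cm,
 v/.style={circle,draw,minimum size=8.5mm,inner sep=0pt,font=\small}]
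\node[v] (s) at (0,0) {$s$};
\node[v] (af) at (1,0) {$a'_i$};
\node[v] (an) at (2,0) {$a_i$};
\node[v] (a) at (3,0) {$a_1$};
\node[v] (b) at (4,0) {$b_1$};
\node[v] (bn) at (5,0) {$b_i$};
\node[v] (bf) at (6,0) {$b'_i$};
\node[v] (cn) at (7,0) {$b_{i+\nu}$};
\node[v] (cf) at (8,0) {$b'_{i+\nu}$};
\node[v] (t) at (9,0) {$t$};
\node[v] (P) at (3.5,2) {$P_i$};
\node[v] (Q) at (4.5,-2.3) {$Q_i$};
\foreach \p/\q in {s/af,an/a,b/bn,bf/cn,cf/t} \draw[dotted] (\p)--(\q);
\foreach \p/\q in {af/an,bn/bf,cn/cf} \draw (\p)--(\q);
\draw (a)--node[above]{$e^*$}(b);
\foreach \p/\q in {an/P,P/bn,an/Q,Q/cn} \draw[very thick] (\p)--(\q);
\foreach \p/\q in {af/P,P/bf,af/Q,Q/cf} \draw[dashed] (\p)--(\q);
\end{tikzpicture}
\caption{The valves $P_i$ and $Q_i$. Near arcs are bold and far arcs are dashed. Dotted arrows stand for parts of the spine. The slack arc is omitted.}\label{fig}
\end{figure}

The spine arcs $(a'_i,a_i)$ and $(b_i,b'_i)$ are called \emph{gates}. The valves attached to the gate $(a'_i,a_i)$ are $P_i$ and $Q_i$. Those attached to $(b_i,b'_i)$ are $P_i$ and $Q_{i-\nu}$. Valves with an index out of range are ignored. For a gate $g$, let $\kappa(g)$ be the number of valves attached to gates strictly between $g$ and $e^*$. The budget of $g$ is $(\kappa(g)+1)(M+1)$.

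For $1\le j\le\mu+1$, the spine arc leaving $b'_{j\nu}$ is the $j$-th \emph{checkpoint}. Its budget is
\[
(2j-1)\nu M-1\quad\text{if }j\le\mu,
\qquad
(2j-1)\nu M+K\quad\text{if }j=\mu+1 .
\]
Its load is the total throughput of $P_1,\dots,P_{j\nu}$ and $Q_1,\dots,Q_{(j-1)\nu}$. All remaining spine arcs other than $e^*$ have budget $f-1$.

All numbers are polynomial in the size of $\Gamma$. For planarity, draw the spine on a line. The four neighbours of $P_i$ lie strictly between the spine ends of the two near arcs of $P_{i+1}$, so the valves $P_i$ can be nested above the line. For the same reason, the valves $Q_i$ can be nested below it. The slack arc passes above everything. Hence $G^+$ is planar.

By Lemma~\ref{lem:valve}, it suffices to show that a blocking routing exists if and only if $\Gamma$ has a vertex cover of size at most $K$.

\emph{From a routing to a cover.} In a blocking routing, every valve has throughput at least $M-1$. If two near arcs at a gate $g$ were both saturated, then with $\kappa=\kappa(g)\le2N-2$ the load of $g$ would be at least
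\[
(\kappa+2)(M-1)=(\kappa+1)(M+1)+(M-2\kappa-3)>(\kappa+1)(M+1).
\]
So at most one near arc is saturated at each gate.

Let $p_i\in\{0,1\}$ indicate that $P_i$ is in-tight, and let $q_i\in\{0,1\}$ indicate that $Q_i$ is out-tight. Let $i\le N-\nu$. If $p_i=1$, the gate $(a'_i,a_i)$ prevents $Q_i$ from being in-tight, so $q_i=1$. If $q_i=1$, the gate $(b_{i+\nu},b'_{i+\nu})$ prevents $P_{i+\nu}$ from being out-tight, so $p_{i+\nu}=1$. Therefore
\begin{equation}\label{eq:chain}
p_i\le q_i\le p_{i+\nu}\qquad(1\le i\le N-\nu).
\end{equation}
By (B3), the throughput of $P_i$ is at least $M-\omega_ip_i$, and that of $Q_i$ is at least $M+\omega_iq_i$. The load of the $j$-th checkpoint is thus at least
\begin{equation}\label{eq:check}
(2j-1)\nu M+\sum_{i\le(j-1)\nu}\omega_i(q_i-p_i)-\sum_{i\text{ in row }j}\omega_ip_i .
\end{equation}
The first sum involves only nonnegative weights, so it is nonnegative by \eqref{eq:chain}. Comparing with the budgets gives
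\[
\sum_{v\in h_j}p_{(j-1)\nu+v}\ge1\quad(1\le j\le\mu),
\qquad
\sum_{v=1}^{\nu}p_{\mu\nu+v}\le K .
\]
The set $X=\{v\mid p_{\mu\nu+v}=1\}$ has at most $K$ elements. It meets every edge $h_j$, because $p_{(j-1)\nu+v}\le p_{\mu\nu+v}$ by \eqref{eq:chain}.

\emph{From a cover to a routing.} Let $X$ be a cover with $|X|\le K$. Set $p_i=q_i=1$ if $i$ represents a vertex of $X$, and $p_i=q_i=0$ otherwise. At each $P_i$ with $p_i=1$ and each $Q_i$ with $q_i=0$, saturate the near inlet and send this amount through the far outlet. At every other valve, saturate the near outlet and supply it through the far inlet.

Condition (B3) holds. All throughputs are at most $M+1$, which gives (B2) and respects the budgets equal to $f-1$. The valves attached to a gate have indices representing the same vertex. Hence at most one near arc at the gate carries flow, and the load of the gate $g$ is at most $(\kappa(g)+1)(M+1)$. Finally, the load of each checkpoint equals \eqref{eq:check} with the first sum zero. It is within the budget because $X$ is a cover of size at most $K$. So the routing is blocking.

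\emph{The restrictions.} All nodes have degree at most four. Each node of degree four has two arcs that are consecutive in the drawing and both enter it or both leave it. Move these two arcs to a new node, and join the new node to the old one, in the same direction, by an arc of cost $0$ and fixed capacity $f$. Both nodes now have degree three, and the network stays acyclic and $s$--$t$ planar. No arc of an acyclic network carries more than $f$ units, so $c_w$ is unchanged. Repeating this step proves (a).

For (b), replace each arc $e$ by $\lu_e$ parallel arcs of capacity $[1,1]$ and $\hu_e-\lu_e$ parallel arcs of capacity $[0,1]$.
\end{proof}

Positive costs do not make the problem much easier. If all costs equal $1$, then $f\le c(u)\le(n-1)f$ on $\U$, so every feasible scenario achieves the ratio $n-1$. This is nearly the best possible.

\begin{corollary}
For every fixed $\eps\in(0,1)$, it is NP-hard to approximate $c_w$ within $n^{1-\eps}$ on acyclic $s$--$t$ planar networks of maximum degree three with all costs equal to $1$.
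\end{corollary}

\begin{proof}
Take a network from Theorem~\ref{thm:planar}(a) with $n_0$ nodes. Subdivide $e^*$ into $R=(2n_0f)^{\lceil1/\eps\rceil}$ arcs of fixed capacity $1$, and set all costs to $1$. If the original worst value was $1$, the new one is at least $R$. If it was $0$, every feasible scenario has a flow avoiding the subdivided arc, so the new value is at most $n_0f$. The new network has $n<2R$ nodes, and $R/n^{1-\eps}>R^\eps/2\ge n_0f$.
\end{proof}

\subsection{Networks of bounded width}

The next reductions start from the NP-complete partition problem \citep{Karp}. Given positive integers $\alpha_1,\dots,\alpha_{n'}$ with sum $2T$, where $T\in\N$, it asks for an index set $I$ such that $\alpha(I):=\sum_{i\in I}\alpha_i$ equals $T$.

\begin{theorem}\label{thm:three}
Deciding whether $c_w>0$ is NP-complete on valve networks of width three that become series-parallel when one node is deleted.
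\end{theorem}

\begin{proof}
Take the spine $s,a,t$ with $e^*=(a,t)$. Give $(s,a)$ the budget $T$, and let $f=3T+1$. For each $i$, add a valve $w_i$ with an inlet from $s$ of capacity $[0,2\alpha_i]$, an inlet from $a$ of fixed capacity $\alpha_i$, and an outlet to $t$ of fixed capacity $2\alpha_i$. The bags $\{s,a,t,w_i\}$ form a path decomposition of $G^+$, and deleting $a$ leaves a series-parallel network.

Let $I$ index the in-tight valves of a blocking routing. Condition (B1) gives $\alpha(I)\le T$. The other valves are out-tight, so (B2) gives $\alpha(I)+2(2T-\alpha(I))\le3T$. Hence $\alpha(I)=T$.

Conversely, let $\alpha(I)=T$. Send $\alpha_i$ units along $a,w_i,t$ for $i\in I$, and $2\alpha_i$ units along $s,w_i,t$ for $i\notin I$. This routing is blocking, and Lemma~\ref{lem:valve} completes the proof.
\end{proof}

A longer spine can test several equations at once. We use ETH in the following form, which follows from the sparsification lemma of \citet{IPZ}: there is $\gamma>0$ such that 3-SAT cannot be solved in time $O(2^{\gamma\eta})$, where $\eta$ is the number of variables plus the number of clauses.

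\begin{theorem}\label{thm:eth}
Under ETH there is $\delta>0$ such that, for every $k\ge4$, no algorithm decides whether $c_w>0$ in time $O((mf)^{\delta k})$ on valve networks of width at most $k$.
\end{theorem}

\begin{proof}
Fix $k$ and let $D=\lfloor(k-2)/2\rfloor\ge k/5$. Consider first the partition problem for vectors $\alpha_1,\dots,\alpha_{n'}\in\N^D$ with sum $2T$, where $T\in\N^D$. For a vector $z$, write $z^{(h)}=z_1+\dots+z_h$.

Take the spine $s,a_D,\dots,a_1,b_1,\dots,b_D,t$ with $e^*=(a_1,b_1)$, and let $f=2T^{(D)}+1$. The spine arc entering $a_h$ and the one leaving $b_h$ both have budget $T^{(h)}$. For each $h$, the valve $w_i$ has an inlet from $a_h$ and an outlet to $b_h$, whose fixed capacities equal the $h$-th entry of $\alpha_i$. It also has an inlet from $s$ and an outlet to $t$, both of capacity $[0,\alpha_i^{(D)}]$. Bags consisting of the spine and one valve show that the width is at most $2D+2\le k$.

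Suppose that $\alpha(I)=T$. For $i\in I$, saturate the inlets of $w_i$ from $a_1,\dots,a_D$ and send the total to $t$. For $i\notin I$, saturate the outlets to $b_1,\dots,b_D$ and supply them from $s$. This routing is blocking.

Conversely, let $I$ index the in-tight valves of a blocking routing. The upstream budgets give $\alpha(I)^{(h)}\le T^{(h)}$ for all $h$. The other valves are out-tight, so the downstream budgets give $(2T-\alpha(I))^{(h)}\le T^{(h)}$ for all $h$. Thus $\alpha(I)=T$.

Now take a 3-SAT instance. The textbook reduction \citep[Section~34.5.5]{CLRS} produces an equivalent subset sum instance with $2\eta$ numbers of $\eta$ decimal digits. In each position, the digits of all the numbers add up to at most $6$ and to at least the digit of the target. In particular, no carries occur. Cutting the positions into $D$ blocks of length at most $\lceil\eta/D\rceil$ therefore gives an equivalent subset sum instance in $\N^D$. Let $\Sigma\neq0$ be the sum of its vectors and $B\le\Sigma$ its target.

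Append the vectors $\Sigma+B$ and $2\Sigma-B$, and let $T=2\Sigma$. The two new vectors add up to $3\Sigma$, so they lie on different sides of any equal partition. Such a partition exists exactly when some of the old vectors add up to $B$.

For fixed $k$, the resulting network has $m=O(\eta)$ and $f=O(10^{\eta/D})$. The assumed algorithm would solve 3-SAT in time $\eta^{O(1)}10^{5\delta\eta}$. Since $10^5<2^{17}$, this contradicts ETH for $\delta=\gamma/17$.
\end{proof}

Two entries of Table~\ref{tab} concern exact computation only. Part (a) below is a variant of the knapsack reduction of \citet{Rada}. Part (b) shows that their exact algorithm, whose operation count does not depend on the costs, has no analogue at width three unless $\mathrm P=\mathrm{NP}$.

\begin{proposition}\label{prop:exact}
Computing $c_w$ is NP-hard
\begin{itemize}
\item[(a)] on series-parallel networks with costs in $\{0,1\}$, and
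\item[(b)] on acyclic networks of width at most three with $f\le n$.
\end{itemize}
\end{proposition}

\begin{proof}
Both reductions are from the partition problem.

(a) Let $f=2T$. For each $i$, take an arc $(s,w_i)$ of capacity $[0,2\alpha_i]$ and cost $0$, and two arcs $(w_i,t)$ of fixed capacity $\alpha_i$ with costs $0$ and $1$. An optimal flow that sends $z_i$ units through $w_i$ costs $\sum_i\max\{0,z_i-\alpha_i\}\le\sum_iz_i/2=T$. Equality holds exactly when $z_i\in\{0,2\alpha_i\}$ for all $i$. Any such $z$ with sum $2T$ is enforced by the scenario $u_{sw_i}=z_i$. So $c_w=T$ if and only if a partition exists.

(b) Let $f=n'+1$. The nodes are $s$, $w_1,\dots,w_{n'}$ and $v_0,\dots,v_{n'}=t$. The arcs are:
\begin{itemize}
\item $(s,v_0)$ and each $(s,w_i)$, of fixed capacity $1$ and cost $0$;
\item $(w_i,v_{i-1})$ of cost $0$ and $(w_i,v_i)$ of cost $\alpha_i$, both of capacity $[0,1]$;
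\item two arcs $(v_{i-1},v_i)$, one of fixed capacity $i$ and cost $0$, the other of fixed capacity $1$ and cost $2\alpha_i$;
\item a bypass $(v_0,t)$ of fixed capacity $1$ and cost $2T$.
\end{itemize}
The network is acyclic. The graph $G^+-s$ is outerplanar, so the width is at most three.

Every feasible flow saturates the arcs leaving $s$. By (F1)--(F3), we may restrict attention to scenarios in which one arc leaving each $w_i$ has capacity $1$ and the other has capacity $0$. Let $I$ be the set of indices for which $(w_i,v_{i-1})$ has capacity $1$. Let the bypass carry $1-\xi$ units, where $\xi\in\{0,1\}$. Then the two arcs $(v_{i-1},v_i)$ together carry $i+\xi$ units if $i\in I$, and $i-1+\xi$ units otherwise. Both values of $\xi$ are feasible, and the costly arc is needed exactly when $i\in I$ and $\xi=1$. The optimal cost is therefore
\[
2T-\alpha(I)+\min\{2T,\,2\alpha(I)\}=3T-|T-\alpha(I)| .
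\]
So $c_w=3T$ if and only if a partition exists.
\end{proof}

\section{Approximate and exact computation of $c_w$}\label{sec:alg}

\subsection{An approximation scheme for series-parallel networks}

A network of width at most two reduces to a series-parallel one as follows. Add a new edge $st$ to the underlying multigraph, and consider the block containing this edge. The block has no $K_4$ minor, so without the new edge it is an undirected series-parallel graph with terminals $s$ and $t$ \citep{Duffin}. Serial and parallel reductions find its decomposition in $O(m^2)$ time. The decomposition orients the edges, and every simple $s$--$t$ path follows this orientation. Delete the arcs outside the block, and replace each oppositely oriented arc by a reversed arc of fixed capacity $0$. None of the affected arcs lies on a simple directed $s$--$t$ path. By (F2), feasibility and optimal values are preserved.

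From now on, $G$ is series-parallel. Its \emph{components} are the $2m-1$ networks that appear in a fixed decomposition. For a component $H$, let $m_H$ be its number of arcs, and let $\lr_H$ and $\hr_H$ be its maximum flow values under $\lu$ and $\hu$. For an integer $z\in[0,\hr_H]$, let $d_H(z)$ be the worst optimal value of $H$ for the requested amount $z$. If $H$ is composed of $H_1$ and $H_2$, we use the subscripts $1$ and $2$ for their data. The values $\lr_H$ and $\hr_H$ are obtained by taking minima in serial compositions and sums in parallel ones.

\paragraph{Idea of the algorithm}
The algorithm of \citet{Rada} tabulates $d_H$ at all amounts up to $f$. We show that $d_H$ is nondecreasing, which means that the more-for-less paradox studied in that paper does not occur on these networks. We can then round the values of $d_H$ and store only the amounts at which the rounded function increases. Monotonicity also gives a first estimate of $c_w$, which sets the scale of the rounding.

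\paragraph{Canonical flows}
For real $z\in[0,\lr_H]$, let $\ell_H(z)$ be the minimum cost of sending $z$ units through $H$ under $\lu$. By (F1), $d_H=\ell_H$ at the integers of this range. The function $\ell_H$ is nondecreasing, convex and piecewise linear, with integral breakpoints and at most $m_H$ pieces. Indeed, a serial composition adds the two functions, and a parallel composition merges their pieces in order of slope. Hence all the functions $\ell_H$ are computed in $O(m^2)$ operations. Following the merged pieces gives an integral optimal flow for any integral $z\le\lr_H$.

If $H$ is a parallel composition and $\lr_H\le z\le\hr_H$, a \emph{split} of $z$ is a pair of integers $(z_1,z_2)$ with $z_1+z_2=z$ and $\lr_i\le z_i\le\hr_i$. A \emph{canonical flow} of integral value $z\in[0,\hr_H]$ in $H$ is defined recursively.
\begin{itemize}
\item[(i)] In a single arc, it is the flow $z$.
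\item[(ii)] In a serial composition, it is a union of canonical flows of value $z$.
\item[(iii)] In a parallel composition with $z<\lr_H$, it is an integral optimal flow under $\lu$.
\item[(iv)] In a parallel composition with $z\ge\lr_H$, it is a union of canonical flows whose values form a split of $z$.
\end{itemize}
The recurrences in part (b) of the next lemma are those of \citet{Rada}. We include a short proof.

\begin{lemma}\label{lem:sp}
Let $H$ be a component.
\begin{itemize}
\item[(a)] A canonical flow $x$ of value $z$ is optimal in the scenario $\max\{\lu,x\}$, and the maximum flow value of this scenario is $\max\{\lr_H,z\}$.
\item[(b)] The largest cost of a canonical flow of value $z$ is $d_H(z)$. Thus $d_H(z)=d_1(z)+d_2(z)$ in case (ii), and $d_H(z)$ is the maximum of $d_1(z_1)+d_2(z_2)$ over the splits of $z$ in case (iv).
\item[(c)] The function $d_H$ is nondecreasing.
\end{itemize}
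\end{lemma}

\begin{proof}
We use induction over the decomposition. Parts (a) and (b) are immediate in cases (i) and (iii). They follow in case (ii) because optimal costs add and the maximum flow value is the smaller of the two.

In case (iv), the scenario $\max\{\lu,x\}$ gives $H_i$ the maximum flow value $\max\{\lr_i,z_i\}=z_i$. Every flow of value $z$ must then use the split $(z_1,z_2)$, which proves (a). In particular, no canonical flow costs more than $d_H(z)$.

For the converse, start from an integral worst scenario for $z$ and lower the capacities towards $\lu$, one unit at a time. Each step lowers the maximum flow value by at most one. Since $\lr_H\le z$, this value equals $z$ at some point. By (F1), the scenario is then still a worst one. The maximum flow values of its two parts form a split $(z_1,z_2)$, so $d_H(z)\le d_1(z_1)+d_2(z_2)$. By induction, the right-hand side is the cost of a canonical flow. This proves (b).

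Part (c) is clear for arcs and serial compositions. In a parallel composition, $d_H=\ell_H$ up to and including $\lr_H$. For $\lr_H\le z<\hr_H$, any split of $z$ can be raised in one coordinate to a split of $z+1$. Now apply (b) and the induction hypothesis.
\end{proof}

\begin{lemma}\label{lem:est}
A number $L$ with $L\le c_w\le mL$ can be found in $O(m^2)$ operations.
\end{lemma}

\begin{proof}
Assign amounts $z_H$ from the top of the decomposition down, starting with $z_G=f$. Stop in cases (i) and (iii), where $d_H(z_H)$ is known explicitly. In case (ii), both parts inherit $z_H$. In case (iv), put
\[
z_{H_1}=\min\{\hr_1,\,z_H-\lr_2\},\qquad z_{H_2}=\min\{\hr_2,\,z_H-\lr_1\}.
\]
Each of these is the largest amount that the part receives in any split of $z_H$. In cases (ii) and (iv), Lemma~\ref{lem:sp}(b,c) gives
\[
\max_{i=1,2}d_i(z_{H_i})\le d_H(z_H)\le d_1(z_{H_1})+d_2(z_{H_2}).
\]
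The procedure stops at no more than $m$ components. Let $L$ be the largest value $d_H(z_H)$ among them.
\end{proof}

\paragraph{Rounding}
If $L=0$, we return $\hu$. Otherwise, we run the following procedure for each $\Lambda=2^iL$ with $0\le i\le\lfloor\log_2m\rfloor$. One of these values satisfies $\Lambda\le c_w\le2\Lambda$. Put
\[
\Delta=\eps\Lambda/m,\qquad J=\lceil2m/\eps\rceil .
\]
For each component we define a nondecreasing function $g_H\colon\{0,\dots,\hr_H\}\to\{0,\dots,J\}$ such that
\begin{equation}\label{eq:inv}
g_H(z)\ge\min\{J,\ d_H(z)/\Delta-m_H\}.
\end{equation}
We store only its \emph{thresholds} $\tau_H(j)=\min\{z\mid g_H(z)\ge j\}$ for $0\le j\le J$, with $\min\emptyset=\infty$. In particular, $\tau_H(0)=0$. In the formulas below, any threshold exceeding $\hr_H$ is replaced by $\infty$.

\paragraph{Single arc}
Let $g_H(z)=\min\{J,\lfloor c_ez/\Delta\rfloor\}$, which satisfies \eqref{eq:inv}. For $j\ge1$, we have $\tau_H(j)=\lceil j\Delta/c_e\rceil$ if $c_e>0$, and $\tau_H(j)=\infty$ otherwise.

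\paragraph{Serial composition}
Let $g_H(z)=\min\{J,\,g_1(z)+g_2(z)\}$. If one summand equals $J$, then \eqref{eq:inv} is trivial. Otherwise $g_i(z)\ge d_i(z)/\Delta-m_i$ for both parts, and adding these inequalities gives \eqref{eq:inv}. The thresholds are
\[
\tau_H(j)=\min_{j_1+j_2=j}\max\{\tau_1(j_1),\tau_2(j_2)\}.
\]

\paragraph{Parallel composition}
Let
\[
g_H(z)=\begin{cases}
\min\bigl\{J,\ \max\{g_1(z_1)+g_2(z_2)\mid(z_1,z_2)\text{ is a split of }z\}\bigr\}&\text{if }z\ge\lr_H,\\[2pt]
\min\bigl\{g_H(\lr_H),\ \lfloor\ell_H(z)/\Delta\rfloor\bigr\}&\text{if }z<\lr_H.
\end{cases}
\]
The first line is nondecreasing because splits can be raised, and the cap $g_H(\lr_H)$ makes the whole function nondecreasing. For $z\ge\lr_H$, inequality \eqref{eq:inv} follows as in the serial case, using a split that attains $d_H(z)$. For $z<\lr_H$, both terms of the minimum satisfy the bound: the first because $d_H(\lr_H)\ge d_H(z)$, and the second because $\ell_H(z)=d_H(z)$.

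The least $z\ge\lr_H$ with $g_H(z)\ge j$ is
\begin{equation}\label{eq:sigma}
\sigma(j)=\min_{j_1+j_2=j}\bigl(\max\{\lr_1,\tau_1(j_1)\}+\max\{\lr_2,\tau_2(j_2)\}\bigr).
\end{equation}
If $\sigma(j)>\lr_H$, then $\tau_H(j)=\sigma(j)$. Otherwise, $\tau_H(j)$ is the least integer $z\in[0,\lr_H)$ with $\ell_H(z)\ge j\Delta$, or $\lr_H$ if there is none. It is found by scanning the pieces of $\ell_H$.

\paragraph{Recovering a scenario}
Given $H$, $j$ and an integer $z$ with $\tau_H(j)\le z\le\hr_H$, we construct a canonical flow of value $z$ and cost at least $j\Delta$. In cases (i) and (iii), any canonical flow will do, by the definition of $g_H$. In case (ii), take a pair $(j_1,j_2)$ attaining $\tau_H(j)$ and recurse on $(H_i,j_i,z)$. In case (iv), we have $\sigma(j)\le z$. Take a pair attaining \eqref{eq:sigma}, raise the two summands to a split $(z_1,z_2)$ of $z$, and recurse on $(H_i,j_i,z_i)$.

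We apply this to $(G,g_G(f),f)$ for every $\Lambda$, keep the most expensive flow $x$, and return $u=\max\{\lu,x\}$.

\begin{theorem}\label{thm:fptas}
On networks of width at most two, and in particular on series-parallel networks, a scenario $u\in\U$ with $c(u)\ge(1-\eps)c_w$ can be computed in $O(m^3\eps^{-2}\log m)$ operations.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:sp}(a) gives $c(u)=c^Tx$. For the run with $\Lambda\le c_w\le2\Lambda$, inequality \eqref{eq:inv} yields
\[
c^Tx\ge\Delta\,g_G(f)\ge\min\{2\Lambda,\ c_w-\eps\Lambda\}\ge(1-\eps)c_w .
\]
There are $O(\log m)$ runs. Each spends $O(J^2+mJ)=O(m^2\eps^{-2})$ operations on each of the $2m-1$ components, and this dominates the remaining work.
\end{proof}

\subsection{Pseudopolynomial algorithms for bounded width}

By Theorem~\ref{thm:three}, a polynomial dependence on $f$ is the most we can hope for beyond width two. It can be achieved for every fixed width.

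\begin{theorem}\label{thm:tw}
On networks of width at most $k$,
\begin{itemize}
\item[(a)] a worst scenario can be computed in $(mfC)^{O(k)}$ operations, and
\item[(b)] a scenario $u\in\U$ with $c(u)\ge(1-\eps)c_w$ can be computed in $(mf/\eps)^{O(k)}$ operations.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Find a tree decomposition of width at most $k$ in time $n^{O(k)}$ \citep{ACP}. Make it nice, with empty root and leaf bags and with every arc introduced exactly once \citep[Chapter~7]{Cygan}. We solve the problem of Lemma~\ref{lem:pot} by dynamic programming.

A state of a bag specifies two integers for each node $v$ in the bag: its potential $\pi_v$, and its net outflow along the arcs introduced so far. The latter lies in $[-mf,mf]$. The table holds the largest cost of an assignment to these arcs and to the forgotten potentials that agrees with the state, satisfies the bounds and \eqref{eq:pot} on these arcs, and has the correct balance at all forgotten nodes. The transitions are as follows.
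\begin{itemize}
\item An introduced node receives any potential and net outflow $0$.
\item An introduced arc $e$ receives any value $x_e\in\{0,\dots,\min\{\hu_e,f\}\}$ that satisfies \eqref{eq:pot}. The net outflows of its ends are updated, and $c_ex_e$ is added to the cost.
\item A node may be forgotten only if its net outflow is $f$ for $s$, $-f$ for $t$, and $0$ for any other node.
\item At a join, the potentials must agree, and the net outflows and the costs are added.
\end{itemize}
The two branches of a join have disjoint sets of arcs and share only the nodes of the bag. So the tables are correct by induction, and the root holds $c_w$. Each table has at most $(nC(2mf+1))^{k+1}$ states, which gives the bound. Backtracking yields a maximizer, and Lemma~\ref{lem:pot} turns it into a worst scenario.

(b) If all costs are zero, return $\hu$. Otherwise, for each positive arc cost $\theta$, put
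\[
\Delta=\frac{\eps\theta}{mf},\qquad
\tilde c_e=\min\{c_e,\,mf\theta\},\qquad
\hat c_e=\lfloor\tilde c_e/\Delta\rfloor\le\frac{(mf)^2}{\eps},
\]
and use (a) to find a worst scenario $u^\theta$ for the costs $\hat c$. Return the scenario $u^\theta$ for which $\Delta\,\hat c(u^\theta)$ is largest. Since $\Delta\hat c\le c$, we always have $c(u^\theta)\ge\Delta\,\hat c(u^\theta)$.

We may assume $c_w>0$. Let $u^*$ be an integral worst scenario for $c$, with an integral optimal flow as in (F2). Let $\theta$ be the largest cost of an arc used by this flow, so that $\theta\le c_w\le mf\theta$. Let $x$ be an integral optimal flow in $u^*$ for the corresponding costs $\hat c$, again as in (F2). If $x$ uses an arc with $\tilde c_e<c_e$, then $\tilde c^Tx\ge mf\theta\ge c_w$. Otherwise $\tilde c^Tx=c^Tx\ge c_w$. In both cases,
\[
\Delta\,\hat c(u^\theta)\ge\Delta\,\hat c(u^*)=\Delta\,\hat c^Tx\ge\tilde c^Tx-\Delta mf\ge c_w-\eps\theta\ge(1-\eps)c_w .\qedhere
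\]
\end{proof}

Combining this with the planar reduction characterizes the minor-closed classes on which the problem is tractable for small data.

\begin{theorem}\label{thm:dichotomy}
Assume $\mathrm P\ne\mathrm{NP}$, and let $\mathcal G$ be a minor-closed class of graphs. For the networks with $G^+\in\mathcal G$, the following are equivalent:
\begin{itemize}
\item[(a)] $\mathcal G$ has bounded treewidth;
\item[(b)] $c_w$ can be computed in pseudopolynomial time;
\item[(c)] $c_w$ can be approximated with relative error $\eps$ in time polynomial in the input length, $f$ and $1/\eps$;
\item[(d)] whether $c_w>0$ can be decided in pseudopolynomial time.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:tw}, (a) implies (b) and (c). Each of these implies (d). The graphs that exclude a fixed planar graph as a minor have bounded treewidth \citep{RS}. So if (a) fails, then $\mathcal G$ contains all planar graphs, and (d) fails by Theorem~\ref{thm:planar}.
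\end{proof}

\section{Conclusion}\label{sec:concl}

Planarity, acyclicity, bounded degree and small data, even taken together, do not allow any approximation of the worst optimal value unless $\mathrm P=\mathrm{NP}$. The width does. Approximation in polynomial time is possible to any accuracy at width two and to none at width three. Pseudopolynomial algorithms exist at every fixed width, and on no minor-closed class of unbounded width.

Two questions remain. Our planar reduction lets $f$ grow with the instance, so the approximability on $s$--$t$ planar networks with constant $f$ is not settled. It would also be interesting to characterize the minor-closed classes that admit an FPTAS for unrestricted data. A first case is that of graphs of treewidth two with arbitrarily placed terminals, whose width can be three.

\end{document}
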